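# Nearly optimal local complexity of an adaptive Lagrange-Newton method for optimal control problems with state constraints of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive Lagrange-Newton method (LNM) is constructed for nonlinear ODE optimal control problems with mixed control-state constraints and pure state constraints of arbitrary orders. The data are of class $C^{r,1}$, $r\ge2$. The solution is assumed to have a continuous control and to satisfy independence and coercivity conditions. Nothing is assumed about junction points. From a starting point close to the solution in $L^2$, the method reaches $L^2$ accuracy $\varepsilon$ with $O(\varepsilon^{-1/r})$ evaluations of the data. The expected number of real-number operations obeys the same bound up to a power of $\log(1/\varepsilon)$. The exponent $1/r$ cannot be improved, even without inequality constraints.

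**Keywords**

Lagrange-Newton method, optimal control, higher order state constraints, chattering, free-knot approximation, computational complexity.

## 1 INTRODUCTION

The Lagrange-Newton method (LNM) reduces a nonlinear optimal control problem to a sequence of linear-quadratic ones. For first order state constraints, its local superlinear convergence was proved in Alt, Malanowski (1995) by the **two-norm approach**. Malanowski (1996) added mixed constraints and general boundary conditions. These theorems count iterations. Since every iteration is again an infinite-dimensional state constrained problem, they do not tell how much work a given accuracy requires.

The difficulty lies in the **junction points**, where constraints become active or inactive and the control loses smoothness. For first order constraints, Dontchev, Hager (2001) proved first order $L^2$ convergence of Euler's scheme with no hypothesis on the junctions. Methods of high order rely on finitely many junctions, in a pattern that is known or has been detected (see Bonnans, Hermant (2009), Byczkowski, Rao (2023), Trélat, Mortari (2026)). Such a pattern need not exist: for a constraint of order three, junctions accumulate even in a linear-quadratic example (Robbins (1980)). A regularization of this **chattering** is studied in Caponigro et al. (2018).

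In the present paper it is shown that, locally and up to logarithmic factors, the inequality constraints do not raise the worst-case complexity. We admit any number of mixed and state constraints, of any orders. We assume $C^{r,1}$ data, a continuous control, and independence and coercivity conditions. Neither finiteness of the junction set nor strict complementarity is required. There are three results.

- The solution is approximated in $L^2$ to accuracy $\varepsilon$ by a piecewise polynomial of bounded degree with $\varepsilon^{-1/r}\log^{O(1)}(1/\varepsilon)$ pieces (Theorem 5.3).
- Started near the solution, an adaptive (LNM) finds such an approximation with $O(\varepsilon^{-1/r})$ evaluations of the data and $\varepsilon^{-1/r}\log^{O(1)}(1/\varepsilon)$ expected operations (Theorem 6.2).
- The order $\varepsilon^{-1/r}$ is necessary (Theorem 6.3).

The main new steps are Lemma 3.2, which bounds the number of junctions visible at a given accuracy, and Lemma 4.1, which gives a mesh refinement that is guaranteed to reduce the error. Combining a contraction with coarsening is an idea from adaptive wavelet methods (Cohen et al. (2002), Dahlke et al. (2002)). We also use the hole-filling argument of Widman (1971), an energy comparison in the manner of Falk (1974), and the convex programming algorithm of Dong et al. (2021). Randomization enters only through the last of these.

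Operations are counted in the real-number model. The constants $C,c>0$ never depend on the accuracy parameters. The norm of $L^2(J)$ is written $\|\cdot\|_J$.

## 2 INEXACT LNM FOR ABSTRACT OPTIMIZATION PROBLEMS

Let $Z$ and $Y=Y_0\times Y_1$ be Hilbert spaces. Let $K=\{0\}\times K_1$ be a closed convex cone with dual cone $K^+$. Metric projections are denoted by $\Pi$, and the subscript $0$ marks components in $Y_0$. We consider

$$\text{(P)}\qquad \min F(z)\quad\text{subject to }\varphi(z)\in K,$$

with Lagrangian $\mathcal L(z,\lambda)=F(z)-(\lambda,\varphi(z))$. The functions $F,\varphi$ may be differentiable only in a stronger norm. Assume:

- (I.1) $\tilde w=(\tilde z,\tilde\lambda)$ satisfies $\mathcal L_z(\tilde w)=0$, $\varphi(\tilde z)\in K$, $\tilde\lambda\in K^+$ and $(\tilde\lambda,\varphi(\tilde z))=0$.
- (I.2) $\tilde G=\varphi_z(\tilde z)$ extends to a bounded operator from $Z$ onto $Y$.
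- (I.3) $\tilde Q=\mathcal L_{zz}(\tilde w)$ extends to a bounded operator on $Z$, coercive on $\ker\tilde G_0$.

A step of (LNM) replaces $\mathcal L_z$ and $\varphi$ by affine maps
$$R(z,\lambda)=Qz-G^*\lambda+\text{const},\qquad T(z)=Gz+\text{const},$$
with $Q$ self-adjoint. We treat the resulting problem by **sweeps** of Uzawa's method. A sweep $w\mapsto w^+$ performs the first of the following assignments $m$ times and then the second once:
$$z\leftarrow z-s_1\big[R(z,\lambda)+s_0G_0^*T_0(z)\big],\qquad \lambda\leftarrow\Pi_{K^+}\big(\lambda-s_2T(z)\big).\tag{1}$$

**LEMMA 2.1** *Under (I.1)-(I.3) there are $m$, $s_0,\dots,s_3>0$ and $\rho<1$ with the following property. Suppose that $Q,G$ are sufficiently close to $\tilde Q,\tilde G$ and that $\|R(\tilde w)\|+\|T(\tilde z)-\varphi(\tilde z)\|\le\delta$. Then, in the norm $|w|_*=s_3\|z\|+\|\lambda\|$,*
$$|w^+-\tilde w|_*\le\rho\,|w-\tilde w|_*+C\delta\qquad\text{for all }w.$$

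*Proof.* Since $\tilde G_0$ is onto, $\tilde Q+s_0\tilde G_0^*\tilde G_0$ is coercive for large $s_0$. Hence $Q_1=Q+s_0G_0^*G_0$ and $GQ_1^{-1}G^*$ are uniformly bounded and coercive. Choose $s_1,s_2$ so that $I-s_1Q_1$ and $I-s_2GQ_1^{-1}G^*$ have norms at most $\rho_1<1$.

The bracket in (1) differs from $Q_1(z-\tilde z)-G^*(\lambda-\tilde\lambda)$ by a fixed vector of norm at most $C\delta$. Therefore
$$\|z^+-\tilde z-Q_1^{-1}G^*(\lambda-\tilde\lambda)\|\le\Delta:=C\rho_1^m\|w-\tilde w\|+C\delta .$$
By (I.1), $\tilde\lambda=\Pi_{K^+}(\tilde\lambda-s_2\varphi(\tilde z))$. As the projection is nonexpansive,
$$\|\lambda^+-\tilde\lambda\|\le\rho_1\|\lambda-\tilde\lambda\|+C\Delta,\qquad \|z^+-\tilde z\|\le C\|\lambda-\tilde\lambda\|+\Delta .$$
Take $s_3$ with $\rho_1+Cs_3<1$, and then take $m$ large. ∎

Our iterates will consist of **splines**. By this we mean piecewise polynomials of bounded degree, not necessarily continuous, on partitions into dyadic intervals. The **size** of a spline is its number of pieces. Let $e_J(v)$ be the distance in $L^2(J)$ from $v$ to the polynomials of degree at most $d$. The next lemma keeps sizes under control.

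**LEMMA 2.2** *Let $S$ be a fixed interval with dyadic end points, and let $\tau$ be a small power of $1/2$. Suppose that $v^*\in L^2(S)$ is within $\delta$ of a piecewise polynomial of degree at most $d$ with $N$ arbitrary pieces. Suppose also that $e_J(v^*)\le\delta N^{-1/2}$ for all dyadic $J$ of length $\tau$. From a spline $v$ of size $M$ one can compute a spline $v'$ of degree at most $d$, with pieces not shorter than $\tau$, whose error and size $M'$ satisfy*
$$\|v'-v^*\|\le\|v-v^*\|+2\delta,\qquad M'\le CN\big(1+\|v-v^*\|/\delta\big)^2\log(1/\tau).$$
*This **coarsening** takes $O((M+M')\log(1/\tau))$ operations.*

*Proof.* Starting from a fixed dyadic partition, bisect $J$ as long as $|J|>\tau$ and $e_J(v)>\delta N^{-1/2}$. Let $v'$ be the $L^2$ projection of $v$ onto the splines of degree at most $d$ on the final partition. On each of its intervals,
$$\|v'-v^*\|_J\le\|v-v^*\|_J+\min\{e_J(v),e_J(v^*)\}.$$
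At most $N$ intervals have a knot of the approximant of $v^*$ in their interior, and for these the minimum is at most $\delta N^{-1/2}$. Over the others, $\sum e_J(v^*)^2\le\delta^2$. This proves the first estimate.

Over the knot-free intervals of any one length, $\sum e_J(v)^2\le(\|v-v^*\|+\delta)^2$. This bounds the number of bisections at each level and gives the second estimate. Each level is processed in $O(M+M')$ operations. ∎

## 3 ACCESSORY PROBLEMS WITH POLYNOMIAL DATA

Let $D$ be an interval with $|D|\le1$. We call $a,b\in L^2(D)$ **complementary of order** $q$ in the following cases.

- For $q=0$: $a\ge0$, $b\ge0$ and $ab=0$.
- For $q\ge1$: $a=y^{(q)}$ for a function $y\ge0$, and in the interior of $D$ the distribution $(-1)^qb^{(q)}$ is a nonnegative measure carried by the zeros of $y$.

In this section we study the system
$$b=Aa+P,\qquad a_k,b_k\text{ complementary of order }q_k,\quad k=1,\dots,\nu.\tag{2}$$
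Here $A$ is a constant symmetric positive definite matrix, and $P$ is a vector polynomial of degree at most $d$, where $d\ge\max q_k$. Let $l$ be the number of indices with $q_k\ge1$. Constants depend only on $\nu$, $d$ and bounds for $A,A^{-1}$.

We compare $(a,b)$ with the pair $(a^\circ,b^\circ)$ defined by
$$b^\circ=Aa^\circ+P,\qquad a^\circ_k=0\ \text{ if }q_k\ge1,\qquad a^\circ_k,b^\circ_k\text{ complementary if }q_k=0 .$$
At each $t$ this is a positive definite linear complementarity problem, whose solution is a piecewise linear function of $P(t)$. So $|a^\circ|\le C|P|$, and $a^\circ,b^\circ$ have at most $C$ polynomial pieces.

Put $\alpha=a-a^\circ$ and $\beta=b-b^\circ=A\alpha$. Then $\alpha_k\beta_k\le0$ if $q_k=0$, and $\alpha_k=y_k^{(q_k)}$ otherwise.

Let $E\subset D$ be an interval on which $a^\circ,b^\circ$ are polynomials. For $q_k\ge1$ put
$$\omega_k=(-1)^{q_k}(b_k^\circ)^{(q_k)},\qquad \omega_k^-=\max_E\max\{-\omega_k,0\}.$$
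A closed interval $J\subset E$ is **pinned** if every $y_k^{(j)}$ with $0\le j<q_k$ has a zero in $J$. In that case
$$\|y_k^{(j)}\|_J\le|J|^{q_k-j}\|\alpha_k\|_J.\tag{3}$$
Given a constant $\Lambda$, a pinned interval is **regular** if
$$\|\beta_k\|_J\ge\Lambda\,\omega_k^-|J|^{q_k+1/2}\qquad\text{whenever }q_k\ge1.\tag{4}$$

**LEMMA 3.1** *There are $\Lambda$ and $\rho_0<1$ such that, for consecutive regular intervals $J_1,\dots,J_n$ of arbitrary lengths,*
$$\|\alpha\|_{J_2\cup\dots\cup J_{n-1}}\le\rho_0\|\alpha\|_{J_1\cup\dots\cup J_n}.$$

*Proof.* Let $U$ be the whole union and $U'$ the inner one. Choose a smooth $0\le\chi\le1$, supported in the interior of $U$ and equal to $1$ on $U'$, with $|\chi^{(j)}|\le C|J_i|^{-j}$ on $J_i$ for $i=1,n$.

For $q_k\ge1$, complementarity gives $\int b_k(\chi y_k)^{(q_k)}=0$. Hence, by (3) and (4),
$$\int\beta_k(\chi y_k)^{(q_k)}=-\int\omega_k\chi y_k\le\sum_i\omega_k^-|J_i|^{q_k+1/2}\|\alpha_k\|_{J_i}\le C\Lambda^{-1}\|\alpha\|_U^2 .$$
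Expand the left side by Leibniz's rule. By (3), the terms containing a derivative of $\chi$ are bounded by $C\|\alpha\|^2_{U\setminus U'}$. Summing over all $k$, including those with $q_k=0$, we get
$$c\|\alpha\|^2_{U'}\le\int\chi\,\alpha\cdot A\alpha\le C\|\alpha\|^2_{U\setminus U'}+C\Lambda^{-1}\|\alpha\|_U^2 .$$
For large $\Lambda$ this yields $\|\alpha\|_{U'}^2\le C(\|\alpha\|_U^2-\|\alpha\|_{U'}^2)$, which is the assertion. ∎

**LEMMA 3.2** *Let $(a,b)$ satisfy (2), and let $0<\tau<1/2$. Then $D$ can be divided into at most $C\log^{3l}(1/\tau)$ intervals $J$, each of which satisfies*
$$|J|\le\tau\qquad\text{or}\qquad e_J(a)\le C\tau(\|a\|_D+\|P\|_D).$$

*Proof.* We use induction on $l$. For $l=0$ we have $a=a^\circ$.

Let $l\ge1$. Subdivide each polynomial piece of $(a^\circ,b^\circ)$ geometrically towards the real parts of the roots of the nonzero $\omega_k$. This gives $O(\log(1/\tau))$ intervals. Each has length at most $\tau$ or length at most its distance from all these points. Consider an interval $E$ of the second kind. On it each $\omega_k$ has constant sign, and $\max|\omega_k|\le2^d\min|\omega_k|$.

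Starting at the left end of $E$, cut off repeatedly the shortest pinned interval of length at least $\tau$, as long as this is possible. Call the intervals obtained, together with the remainder, *blocks*.

*Each block has an admissible division into $C\log^{3(l-1)}(1/\tau)$ intervals.* If the block is longer than $\tau$, some $y_k^{(j)}$ with $j<q_k$ has no zero in its interior. By Rolle's theorem, $y_k$ has at most $j$ zeros there. On each interval into which they cut the block, $b_k$ is a polynomial of degree less than $q_k$. Solve the $k$-th equation of (2) for $a_k$ and substitute in the others. The result is a system (2) whose matrix is a Schur complement of $A$, with $l-1$ in place of $l$. Its polynomial has norm at most $C(\|a\|_D+\|P\|_D)$. The induction hypothesis applies, and $a_k$ is recovered from the other components.

*Only $O(\log(1/\tau))$ blocks are not regular.* Fix $k$ with $\omega_k^->0$ and write $q=q_k$. In the sense of distributions,
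$$(-1)^q\beta_k^{(q)}\ge-\omega_k\ge2^{-d}\omega_k^-.$$
By mollification, every $q$-th divided difference of $\beta_k$ at interior Lebesgue points has modulus at least $2^{-d}\omega_k^-/q!$.

Consider the blocks with lengths in $[\ell,2\ell)$ that violate (4) for this $k$. Each contains an interior Lebesgue point at which $|\beta_k|<\Lambda\omega_k^-(2\ell)^q$. If there are more than $q(n+1)$ such blocks, we can select $q+1$ of these points at mutual distances at least $n\ell$. Their divided difference has modulus at most $(q+1)\Lambda\omega_k^-(2/n)^q$. Thus $n\le C$. Summing over the dyadic values of $\ell$ between $\tau/2$ and $1$ proves the claim.

The regular blocks therefore form $O(\log(1/\tau))$ maximal runs. Remove $C\log(1/\tau)$ blocks from both ends of each run. By Lemma 3.1, what is left of the run is a single interval, possibly empty, on which $\|a-a^\circ\|\le\tau\|\alpha\|_E$. It needs no subdivision. Only $O(\log^2(1/\tau))$ other blocks remain in $E$, and we divide them as above. ∎

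## 4 PROJECTION ONTO THE CONE OF NONNEGATIVE FUNCTIONS

Let $S=[t_0,t_1]\subset[0,1]$ have dyadic end points. We identify $H^q(S)$ with the Hilbert space $\mathbf R^q\times L^2(S)$ through
$$y\mapsto(y(t_0),\dots,y^{(q-1)}(t_0),\,y^{(q)}).$$
An element is called a spline if its last component is one. Let $K_q(S)$ be the cone of nonnegative functions in $H^q(S)$.

For $q\ge1$, the elements of the dual cone are the functionals $y\mapsto\int y\,d\mu$ with $\mu\ge0$. By Taylor's formula, the last component of such an element is
$$b(t)=\int_{(t,t_1]}\frac{(s-t)^{q-1}}{(q-1)!}\,d\mu(s).\tag{5}$$

Let $\tau$ be a small power of $1/2$, and put $\tau_1=\tau^4$. In this section $\tilde O$ hides powers of $\log(1/\tau)$. Let $q\ge1$, and let $g$ be a spline with $\|g\|=1$ and pieces not shorter than $\tau$. Let $d\ge q$ bound the degree of $g^{(q)}$.

Put $y^*=\Pi_{K_q(S)}g$ and $a=(y^*)^{(q)}$. The element $y^*-g$ is given by a measure $\mu\ge0$ carried by the zeros of $y^*$, and $\mu(S)=(y^*-g,1)\le1$. So $b=a-g^{(q)}$ satisfies (5) and $|b|\le1$. On each piece of $g$ we have a scalar system (2), with $A=1$, $P=-g^{(q)}$, $a^\circ=0$ and $\omega=(-1)^qP^{(q)}$.

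For a dyadic partition $\mathcal T$, let $V(\mathcal T)$ consist of the $y\in H^q(S)$ for which $y^{(q)}$ is a polynomial of degree at most $d$ on each piece.

**LEMMA 4.1** *Let $\mathcal T$ refine the partition of $g$ and have pieces not shorter than $\tau_1$. Suppose that $\operatorname{dist}(y^*,V(\mathcal T))\le\sigma$, where $\sigma\ge\tau$. In $\tilde O(\#\mathcal T)$ operations one can construct a refinement $\mathcal T'$, with pieces not shorter than $\tau_1$, such that*
$$\min\{\|y-g\|^2: y\in V(\mathcal T'),\ y\ge0\}\le\|y^*-g\|^2+\sigma^2/32 .$$

*Proof.* Let $\mathcal N$ consist of the nodes of $\mathcal T$ and the isolated zeros of $\omega$. Put $n=\lceil C_0\log(1/\tau)\rceil$ and $\eta=c_0n^{-2d-2}$, with $C_0$ large and $c_0$ small. Starting from $\mathcal T$, bisect $J$ as long as
$$|J|>\max\{\tau_1,\ \eta\operatorname{dist}(J,\mathcal N)\}.$$
This is tested in $O(1)$ operations by Sturm's theorem. There are at most $C\#\mathcal N/\eta$ bisections at each level. In the final partition $\mathcal T'$, $|J|$ is comparable to the right side, so neighbouring pieces have comparable lengths.

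*A feasible competitor.* For $J\in\mathcal T'$, let $J^+$ be the closed union of $J$ and its neighbours. Put $e_J=e_J(a)$ and $m_J=|J|^{q-1/2}\mu(J^+)$. Then $\sum m_J\le C$, and (5) gives $e_J\le m_J$.

Let $y^\sharp$ be the orthogonal projection of $y^*$ onto $V(\mathcal T')$. The derivatives of $y^*-y^\sharp$ of orders less than $q$ vanish at all nodes. Hence $y^\sharp\ge-|J|^{q-1/2}e_J$ on $J$.

By Hermite interpolation choose $\chi_J\in V(\mathcal T')$ with $0\le\chi_J\le1$, equal to $1$ on $J$ and to $0$ outside $J^+$, and with $\|\chi_J\|\le C|J|^{1/2-q}$. Put $\psi=\sum|J|^{q-1/2}e_J\chi_J$. Then $y^\sharp+\psi\ge0$ and $\|\psi\|^2\le C\sum e_J^2$. Since $g,\psi\in V(\mathcal T')$,
$$\|y^\sharp+\psi-g\|^2-\|y^*-g\|^2\le2\int\psi\,d\mu+\|\psi\|^2\le C\sum_Je_Jm_J.\tag{6}$$

*Estimate of the sum.* The pieces of length $\tau_1$ contribute at most $C\tau_1$.

To treat the others, divide $S\setminus\mathcal N$ into intervals $W$ with $10|W|\le\operatorname{dist}(W,\mathcal N)\le40|W|$. The concentric triples $3W$ avoid $\mathcal N$ and have bounded overlap, so $\sum_We_{3W}(b)^2\le C\sigma^2$. Assign each remaining $J$ to an interval $W$ that meets it. Then $|J|\le C\eta|W|$ and $J^+\subset2W$. There are two cases.

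(a) *$y^*>0$ on some subinterval of $3W$ of length $|W|/n$.* There $b$ equals a polynomial $b_0$ of degree less than $q$. The best polynomial approximation of $b$ on $3W$ is within $e_{3W}(b)$ of $b_0$ on this subinterval. Extrapolating their difference, we obtain
$$\|b-b_0\|_{3W}\le Cn^{d+1}e_{3W}(b).$$
Let $\chi\ge0$ be a smooth cutoff supported in $3W$ and equal to $1$ on $2W$. Then
$$\mu(2W)\le\int(b-b_0)\chi^{(q)}\le Cn^{d+1}|W|^{1/2-q}e_{3W}(b).$$
Hence the pieces assigned to $W$ satisfy
$$\sum e_Jm_J\le\sum m_J^2\le C(\eta|W|)^{2q-1}\mu(2W)^2\le Cc_0\,e_{3W}(b)^2 .$$

(b) *Every subinterval of $3W$ of length $|W|/n$ contains a zero of $y^*$.* If $\omega<0$ on $3W$, then $(-1)^q(y^*)^{(2q)}=\mu-\omega$ is bounded below there by a positive constant. The divided difference of $y^*$ at $2q+1$ of its zeros would then be nonzero. So $\omega\ge0$, and with $E=3W$ every pinned interval is regular.

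By Rolle's theorem, every subinterval of length at least $2q|W|/n$ is pinned. Applying Lemma 3.1 $\lfloor n/(4q)\rfloor$ times gives $\|a\|_{2W}\le\tau_1\|a\|_{3W}$, if $C_0$ is large. Over all pieces in this case we thus have $\sum e_J^2\le C\tau_1^2$, and so $\sum e_Jm_J\le C\tau_1$.

Altogether (6) is at most $Cc_0\sigma^2+C\tau_1\le\sigma^2/32$. ∎

To solve the discrete problem we use the following case of Theorem 1.3 in Dong et al. (2021).

> *Consider $\min\{\mathbf c\cdot\mathbf x:\ \mathbf B\mathbf x=\mathbf b,\ \mathbf x\in\mathbf K\}$, where $\mathbf B$ has full row rank and $\mathbf K=\prod\mathbf K_i\subset\mathbf R^{n}$ has diameter $R$. Let the $\mathbf K_i$ be convex sets of bounded dimension with membership tests of cost $O(1)$, and let a ball of radius $\varrho$ be given in each. Let some feasible point be the centre of a ball of radius $\varrho$ in $\mathbf K$. Join two rows of $\mathbf B$ if they involve a common block, and suppose that a tree decomposition of this graph of bounded width is given. Then, for $0<\epsilon\le1/2$, a feasible point with value within $\epsilon|\mathbf c|R$ of the minimum is found in expected time $n\log^{O(1)}(nR/(\varrho\epsilon))$.*

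**PROPOSITION 4.2** *Let $q\ge0$, and let $g\in H^q(S)$ be a spline of size $M$ with pieces not shorter than $\tau$. A spline of size $\tilde O(M)$ within $\tau\|g\|$ of $\Pi_{K_q(S)}g$ can be computed in $\tilde O(M)$ expected operations.*

*Proof.* We may take $\|g\|=1$. For $q=0$ the projection is the positive part. It suffices to locate the sign changes by bisection, to within $\tau^3$ times the length of the piece.

Let $q\ge1$. We first put the minimization in Lemma 4.1 into the form just quoted. The block belonging to $J\in\mathcal T'$ consists of a number $\varsigma_J$ and the coefficients of $y|_J$, with $J$ rescaled to $[0,1]$. The set $\mathbf K_J$ is defined by three conditions:

- $y\ge0$ on $J$;
- $\varsigma_J$ is at least the contribution of $J$ to $\|y-g\|^2$, the initial values being counted with the first piece;
- all variables are bounded by a large constant.

The last condition does not affect the minimizer, which satisfies $\|y-g\|\le1$. Membership is tested by Sturm's theorem. We minimize $\sum\varsigma_J$ subject to continuity of $y,\dots,y^{(q-1)}$ at the nodes. These equations are independent, and their graph has a path decomposition of width less than $2q$. The point $y\equiv1$, $\varsigma_J=5$ is the centre of a ball of radius $\tau^C$ in $\mathbf K$.

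Thus, in $\tilde O(\#\mathcal T)$ expected operations, we find $y\ge0$ whose value is within $\sigma^2/32$ of the minimum. By the projection inequality and Lemma 4.1,
$$\|y-y^*\|^2\le\|y-g\|^2-\|y^*-g\|^2\le\sigma^2/16 .$$

Next apply Lemma 3.2, with $\tau_1$ in place of $\tau$, on each piece of $g$. On short intervals use $e_J(a)\le\|b\|_J\le|J|^{1/2}$. It follows that $a$ is within $C(N\tau_1)^{1/2}$ of a piecewise polynomial with $N=\tilde O(M)$ pieces. Since $M\le1/\tau$, Lemma 2.2 applies to $v^*=a$ and $v=y^{(q)}$, with $\delta=\sigma/8$ and minimal length $\tau_1$. Overlay the resulting partition with that of $g$. We obtain a new $\mathcal T$ of size $\tilde O(M)$ with $\operatorname{dist}(y^*,V(\mathcal T))\le\sigma/2$.

Start with $\sigma=1$ and the partition of $g$, and repeat until $\sigma=\tau$. The last $y$ is the required spline. ∎

## 5 OPTIMAL CONTROL PROBLEM

We consider the following problem, with finitely many scalar constraints $\theta_k$:

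$$\text{(O)}\qquad\begin{aligned}&\min\ F(x,u)=\int_0^1f^0(x,u)\,dt+f^1(x(0),x(1)),\qquad (x,u)\in W^{1,\infty}\times L^\infty,\\&\text{subject to}\quad\dot x=f(x,u),\qquad\xi(x(0),x(1))=0,\qquad\theta_k(x,u)\ge0 .\end{aligned}$$

Explicit dependence on time is included by making time a state. Put $\theta_k^0=\theta_k$ and $\theta_k^{j+1}=(\theta_k^j)_xf$. Each constraint has an **order** $q_k\ge0$ such that $\theta_k^j$ does not depend on $u$ for $j<q_k$. We write $\gamma_k=\theta_k^{q_k}$. Mixed constraints have order $0$, and $l$ denotes the number of pure state constraints. It is assumed that:

- (II.1) For an integer $r\ge2$, the functions $f^0,f^1,f,\xi$ and $\theta_k^j$, $j\le q_k$, are of class $C^{r,1}$. That is, their $r$-th derivatives are locally Lipschitz.
- (II.2) The pair $(\tilde x,\tilde u)$ is feasible and $\tilde u$ is continuous. There are a vector $\pi$ and finite measures $\mu_k\ge0$, carried by the contact sets $\{t:\theta_k(\tilde x(t),\tilde u(t))=0\}$, such that
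$$\mathcal J(x(0),u)=F-\pi\cdot\xi-\sum_k\int\theta_k\,d\mu_k$$
is stationary at $(\tilde x(0),\tilde u)$. Here $x$ is determined by the state equation. If $q_k=0$, then $\mu_k$ has a bounded density $\kappa_k$.
- (II.3) For every $t$, the gradients $(\gamma_k)_u(\tilde x(t),\tilde u(t))$ of the constraints active at $t$ are linearly independent.
- (II.4) The contact sets have neighbourhoods $S_k$ in $[0,1]$, each a finite union of disjoint closed intervals, such that the linearization of $(x(0),u)\mapsto(\xi,(\theta_k|_{S_k})_k)$ maps $\mathbf R^{\dim x}\times L^2$ onto $\mathbf R^{\dim\xi}\times\prod H^{q_k}(S_k)$.
- (II.5) For some $\bar\alpha>0$, the form $\mathcal J''(\tilde x(0),\tilde u)$ is coercive, in the norm of $\mathbf R^{\dim x}\times L^2$, on the following subspace: the linearization of $\xi$ vanishes, and that of each mixed constraint $\theta_k$ vanishes on $\{\kappa_k>\bar\alpha\}$.

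**REMARK 5.1** For $r=2$ and $q_k\le1$, these are hypotheses of the kind used in Malanowski (1996). Condition (II.4) expresses stable linear independence of the active constraints and takes the place of the controllability condition there. It follows from (II.3) if $x(0)$ is fixed, $x(1)$ is free and no state constraint is active at $t=0$ (cf. Bonnans, Hermant (2009)). The assumptions cover the chattering example of Robbins (1980), $\min\int(y+u^2/2)\,dt$ with $y'''=u$, $y\ge0$ and fixed initial data with $y(0)>0$.

We now represent (O) in the form (P). Shrinking the $S_k$, we may assume that their end points are dyadic. These points divide $[0,1]$ into closed intervals, called **stages**. Put
$$z=(x(0),\dot x,u)\in Z=\mathbf R^{\dim x}\times L^2\times L^2 .$$
The components of $\varphi(z)$ are $\dot x-f(x,u)$, $\xi(x(0),x(1))$ and, for each interval $S=[t_0,t_1]$ of each $S_k$,
$$\big(\theta_k^0(x(t_0)),\dots,\theta_k^{q_k-1}(x(t_0)),\ \gamma_k(x,u)|_S\big)\in H^{q_k}(S).$$
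Along solutions of the state equation this element is $\theta_k|_S$. Its multiplier represents $\mu_k|_S$. The last component $\tilde b_k$ of this multiplier is given by (5), or by $\kappa_k$ if $q_k=0$. We put $\tilde b_k=0$ outside $S_k$.

With $H=f^0+p\cdot f-\sum b_k\gamma_k$, the Lagrangian equals $\int(H-p\cdot\dot x)\,dt$ plus terms involving $x$ at the ends of the stages. Let $\tilde p$ solve the adjoint equation. By (II.2), $\mathcal L_z(\tilde w)=0$, and $\mathcal L_{zz}(\tilde w)$ agrees with $\mathcal J''$ on solutions of the linearized state equation. On each stage $\tilde w$ satisfies
$$\dot x=f,\qquad\dot p=-H_x,\qquad H_u=0,\qquad\gamma_k,b_k\text{ complementary of order }q_k.\tag{7}$$

Near any point of a stage, the $\tilde b_k$ of the inactive constraints are polynomials. By (II.3), the equation $H_u=0$ determines the others as continuous functions. So all $\tilde b_k$ are continuous on each stage.

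For $q_k=0$ we can therefore choose, stage by stage, a finite union $E_k$ of closed dyadic intervals with
$$\{\kappa_k>\bar\alpha\}\subset E_k\subset\{\kappa_k>0\}.$$
Let $Y_0$ comprise the state equation, the boundary conditions and the restrictions of the mixed constraints to the $E_k$. The remaining components form $Y_1$, and $K_1$ is the corresponding finite product of cones $K_q(S)$.

Then (I.1) holds. Condition (I.2) follows from (II.4) and the solvability of the inhomogeneous linearized state equation. Condition (I.3) follows from (II.5). The norm $\|\cdot\|$ of $Z\times Y$ measures $x$ in $W^{1,2}$ and $u,p,b_k$ in $L^2$. We call $\dot x,u,p,b_k$ the function components of $w$.

The next lemma gives a local normal form. Its Lipschitz assertion is essentially that of Hager (1979) and Bonnans (2010), and the proof follows Hager's idea.

**LEMMA 5.2** *The function components of $\tilde w$ are Lipschitz on each stage. Near each point of a stage there is a subset of the constraints such that, with $a=(\gamma_k(\tilde x,\tilde u))$ and $b=(\tilde b_k)$ indexed by this subset and $\zeta=(t,\tilde x,\tilde p)$,*
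$$\dot\zeta=\Psi_1(\zeta,a),\qquad b=\Psi_2(\zeta,a),\qquad\text{the function components of }\tilde w\text{ equal }\Psi_3(\zeta,a).\tag{8}$$
*The maps $\Psi_i$ are of class $C^{r-1,1}$, and $\partial_a\Psi_2$ is symmetric and positive definite.*

*Proof.* Fix $t^*$ and work within its stage. Let $\mathcal A$ be the set of constraints active at $t^*$, and let $\mathcal A_+$ consist of the mixed ones with $\kappa_k(t^*)>0$.

Let $e\ne0$ satisfy $(\gamma_k)_ue=0$ at $t^*$ for $k\in\mathcal A_+$. Test the coercive operator $\tilde Q+s_0\tilde G_0^*\tilde G_0$ with $z=(0,f_ue\,\chi,e\,\chi)$, where $\chi$ is the $L^2$-normalized indicator of an interval shrinking to $t^*$. The state component tends to zero uniformly, and $\tilde G_0z\to0$. Hence $e\cdot H_{uu}e>0$ at $t^*$.

Together with (II.3), this shows that $(u,b_{\mathcal A})\mapsto(H_u,\gamma_{\mathcal A})$ has an invertible Jacobian. The other $b_k$ are polynomials in $t$, and $\gamma_k=0$ near $t^*$ for $k\in\mathcal A_+$. The implicit function theorem gives (8) for the subset $\mathcal A\setminus\mathcal A_+$. For two variations at fixed $\zeta$ we have $\delta a\cdot\delta'b=\delta u\cdot H_{uu}\delta'u$. This proves the assertion about $\partial_a\Psi_2$.

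Since $\zeta$ is Lipschitz, the increments between two times near $t^*$ satisfy
$$c|\Delta a|^2\le\Delta a\cdot\Delta b+C|\Delta t||\Delta a|.\tag{9}$$
For some $L_0$, each $b_k$ is locally $L_0$-Lipschitz at interior points where $a_k\ne0$. Indeed, for $q_k\le1$ the constraint is inactive there and $b_k$ is locally constant. For $q_k\ge2$ this follows from (5).

We claim that $a$ is $L_1$-Lipschitz, with a fixed $L_1$, on any open interval on which all $b_k$ outside an index set $\mathcal U$ are $L_0$-Lipschitz. Use induction on $\#\mathcal U$, and let $O=\{t:a_k(t)=0\text{ for all }k\in\mathcal U\}$. For two points of $O$, (9) gives $|\Delta a|\le L_1|\Delta t|$. Near a point outside $O$, one more $b_k$ is $L_0$-Lipschitz, so the induction hypothesis applies. Since $a$ is continuous and $O$ is relatively closed, the claim follows.

Taking for $\mathcal U$ the set of all indices, and using (8) and compactness, we complete the proof. ∎

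**THEOREM 5.3** *Assume (II.1)-(II.5). There is a degree $d$, depending only on $r$ and $\max q_k$, with the following property. For every small power $h$ of $1/2$, the function components of $\tilde w$ are within $Ch^r$ in $L^2$ of piecewise polynomials of degree at most $d$, whose number of pieces is at most*
$$N_h=Ch^{-1}\log^{3l(r-1)}(1/h).$$

*Proof.* We perform $r-1$ simplified Newton steps on each cell $D=[t_0,t_0+h]$ of the uniform grid. By compactness, for small $h$ every cell is covered by one of finitely many representations (8).

Let $\Psi_i^\circ$ be the Taylor polynomials of degree $r-1$ at $(\zeta(t_0),a(t_0))$, and let $A=\partial_a\Psi_2$ at this point. By Lemma 5.2, each component of $(\zeta,a)$ stays within $Lh$ of its initial value, for a constant $L$. Hence $\Psi_i-\Psi_i^\circ=O(h^r)$ along the solution.

Define a closed convex set $\mathcal C\subset L^2(D)$ of vector functions $v$ as follows. If $q_k=0$, we require $v_k\ge0$. If $q_k\ge1$, we require $v_k=y^{(q_k)}$ for some $y\ge0$ with $y-\theta_k(\tilde x)\in H_0^{q_k}(D)$. Put
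$$\mathcal S(P)=\operatorname*{argmin}_{v\in\mathcal C}\int_D\big(\tfrac12v\cdot Av+P\cdot v\big)\,dt .$$
The map $\mathcal S$ is Lipschitz in $L^2(D)$, uniformly in $D$. Its variational inequality shows that $\mathcal S(P)$ and $A\mathcal S(P)+P$ are complementary componentwise. By (7), $\int_Db\cdot(v-a)\ge0$ for $v\in\mathcal C$. Therefore
$$a=\mathcal S\big(\Psi_2(\zeta,a)-Aa\big).$$

Start from the constant functions $\zeta^0=\zeta(t_0)$ and $a^0=a(t_0)$. Given piecewise polynomials $\zeta^n,a^n$, put
$$\zeta^{n+1}(t)=\zeta(t_0)+\int_{t_0}^t\Psi_1^\circ(\zeta^n,a^n)\,ds,\qquad P^n=\Psi_2^\circ(\zeta^{n+1},a^n)-Aa^n .$$
Apply Lemma 3.2 to $\mathcal S(P^n)$ on each piece of $P^n$, with $\tau=h^{2r+2}$. Replace $\mathcal S(P^n)$ by $a(t_0)$ on the intervals of length at most $\tau$, and by its polynomial approximation on the others. Then truncate each component to $[a_k(t_0)-Lh,\,a_k(t_0)+Lh]$, which does not increase its distance from $a_k$. Call the result $a^{n+1}$.

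One step multiplies the number of pieces by at most $C\log^{3l}(1/h)$. During $r-1$ steps the degrees stay bounded in terms of $r$ and $\max q_k$, and the replacements add an $L^2(D)$ error of at most $Ch^{r+1/2}$. All iterates remain within $Ch$ of $(\zeta(t_0),a(t_0))$, where $|\partial_a\Psi_2^\circ-A|\le Ch$.

Consequently the errors $X_n=\sup_D|\zeta^n-\zeta|$ and $U_n=h^{-1/2}\|a^n-a\|_D$ satisfy
$$X_{n+1}\le Ch(X_n+U_n+h^r),\qquad U_{n+1}\le C(X_{n+1}+hU_n+h^r).$$
Since $X_0+U_0\le Ch$, we obtain $X_{r-1}+U_{r-1}\le Ch^r$. So $\Psi_3^\circ(\zeta^{r-1},a^{r-1})$ approximates the function components of $\tilde w$ within $Ch^{r+1/2}$ in $L^2(D)$. Sum the squares over the $1/h$ cells. ∎

## 6 COMPLEXITY OF LNM

The construction in Theorem 5.3 uses values of the unknown solution. The algorithm needs only its conclusion, which justifies coarsening.

By an **evaluation of the data** we mean the computation, at one point, of the functions in (II.1) and their derivatives up to order $r$. We call $w$ a spline if its function components are splines. Let $L$ be a Lipschitz constant of the function components of $\tilde w$ on the stages. For a small power $h$ of $1/2$, put $\tau=h^{4r}$. From now on $\tilde O$ hides powers of $\log(1/h)$. One step of the method is as follows.

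**(LNM$_h$)** Let a spline $w$ be given.

1. *Truncation.* On each cell of the uniform grid of width $h$, truncate each scalar function component of $w$ to within $(L+1)h$ of its mean. Locate the crossing points by bisection, down to intervals of length $\tau$, and use the mean on those intervals. Call the result $\bar w$.
2. *Linearization.* Evaluate the data at one value of $(\bar x,\bar u)$ in each cell and at the ends of the stages. Compute approximations $\mathcal L_z^h(\bar w)$ and $\varphi^h(\bar z)$ from the resulting Taylor polynomials. Let $Q,G$ be $\mathcal L_{zz}(\bar w),\varphi_z(\bar z)$ with coefficients frozen on each cell. Put
$$R(z,\lambda)=\mathcal L_z^h(\bar w)+Q(z-\bar z)-G^*(\lambda-\bar\lambda),\qquad T(z)=\varphi^h(\bar z)+G(z-\bar z).$$
3. *Solution.* Start from $\bar w$ with $\sigma=C_1h^{r-1/2}$. While $\sigma\ge C_2h^r$, do the following:
   - perform a sweep (1), computing $\Pi_{K^+}g=g+\Pi_K(-g)$ by Proposition 4.2;
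   - coarsen each function component by Lemma 2.2, with $N=N_h$ and $\delta=c_1\sigma$;
   - multiply $\sigma$ by $(1+\rho)/2$.

**LEMMA 6.1** *Assume (II.1)-(II.5). For suitable constants $c_1,C_1,C_2,C_3$ and all small $h$, the following holds. Let $w$ have degree at most $d$, size $\tilde O(1/h)$ and pieces not shorter than $\tau$, and let $\|w-\tilde w\|\le h^{r-1/2}$. Then (LNM$_h$) returns a spline $w'$ of degree at most $d$, with pieces not shorter than $\tau$ and size at most $CN_h\log(1/h)$, such that*
$$\|w'-\tilde w\|\le C_3h^r .$$
*It uses $O(1/h)$ evaluations of the data and $\tilde O(1/h)$ expected operations.*

*Proof.* The cell means of $w$ and $\tilde w$ differ by at most $h^{r-1}\le h$. So the truncation ranges contain the values of $\tilde w$. The crossing intervals have total length $\tilde O(\tau/h)$. Hence
$$\|\bar w-\tilde w\|\le2h^{r-1/2},\qquad\|\bar w-\tilde w\|_\infty\le Ch.\tag{10}$$
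The second estimate overcomes the two-norm discrepancy. It shows that $Q,G$ are within $Ch$ of $\tilde Q,\tilde G$ in operator norm. It also shows that $(\bar x,\bar u)$ oscillates by at most $Ch$ on a cell, so the Taylor polynomials introduce errors $O(h^r)$.

The linearization error at $\tilde w$, including the effect of freezing, is at most
$$C\big(\|\bar w-\tilde w\|_\infty+h\big)\|\bar w-\tilde w\|\le Ch^{r+1/2}.$$
Thus Lemma 2.1 applies with $\delta=Ch^r$.

By (10), the error in the norm $|\cdot|_*$ is initially at most $\sigma$, if $C_1$ is large. Suppose that this holds before a pass of the loop. If $c_1C_2$ is large, the hypotheses of Lemma 2.2 follow from Theorem 5.3 and from $e_J(\tilde w)\le C\tau^{1/2}$ for $|J|=\tau$. The projections are computed to within $C\tau$. After the pass, the error is therefore at most
$$\rho\sigma+Ch^r+Cc_1\sigma\le\tfrac12(1+\rho)\sigma,$$
provided that $c_1$ is chosen small and then $C_2$ large. This proves the error bound.

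Since the error before each coarsening is at most $C\sigma$, Lemma 2.2 reduces the size to $CN_h\log(1/h)$ in every pass. The operators $Q,G,G^*$ consist of integrations, point evaluations and multiplications by piecewise constant matrices. They act on splines in linear time, and within one sweep they raise the degree by a bounded amount. By Proposition 4.2, a pass costs $\tilde O(1/h)$ expected operations. There are $O(\log(1/h))$ passes, and the data are evaluated only in step 2. ∎

The complete method is now assembled. Fix a small power $h_0$ of $1/2$, and let $w_0$ be a spline with $\|w_0-\tilde w\|\le\frac12h_0^{r-1/2}$. One coarsening, with $\delta=ch_0^{r-1/2}$, makes it an admissible input for (LNM$_{h_0}$).

Let $h_\varepsilon\le h_0$ be the largest power of $1/2$ with $C_3h_\varepsilon^r\le\varepsilon$. After the step with width $h_i$, take for $h_{i+1}$ the smallest power of $1/2$ such that
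$$h_{i+1}\ge h_\varepsilon,\qquad h_{i+1}^{\,r-1/2}\ge C_3h_i^r .$$
Stop after the step with width $h_\varepsilon$. Until $h_\varepsilon$ is reached, $h_{i+1}\le Ch_i^{2r/(2r-1)}\le h_i/2$. So there are $O(\log\log(1/\varepsilon))$ steps, and $\sum1/h_i\le2/h_\varepsilon$. Lemma 6.1 now gives the main result.

**THEOREM 6.2** *If (II.1)-(II.5) hold, then there are $\varepsilon_0>0$, an exponent $s$ and a choice of the parameters of the method, all independent of $\varepsilon$, with the following property. From any spline $w_0$ with $\|w_0-\tilde w\|\le\varepsilon_0$, the method computes a spline $w$ with $\|w-\tilde w\|\le\varepsilon$. As $\varepsilon\to0$, it uses*

- *$O(\log\log(1/\varepsilon))$ Lagrange-Newton steps,*
- *$O(\varepsilon^{-1/r})$ evaluations of the data,*
- *$O(\varepsilon^{-1/r}\log^s(1/\varepsilon))$ expected operations.*

*The constants depend on the problem and on $w_0$. If the data are $C^\infty$, every positive exponent of $1/\varepsilon$ is attained by choosing $r$ large.*

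The matching lower bound follows from the usual adversary argument of information-based complexity (cf. Traub et al. (1988)).

**THEOREM 6.3** *For each $r\ge2$ there is a family of problems (O) without inequality constraints, satisfying (II.1)-(II.5) with common constants, whose Kuhn-Tucker points lie in a ball of any prescribed radius, and for which the following holds. An algorithm that accesses the data only by evaluations, and always returns the optimal control within $\varepsilon$ in $L^2$, needs at least $c\,\varepsilon^{-1/r}$ evaluations on some member of the family, for all small $\varepsilon$.*

*Proof.* Take $\dot x=1$, $x(0)=0$, $f^1=0$ and $f^0=\frac12u^2-\psi(x,u)$. Fix a smooth $\chi$ supported in $(0,1)\times(-2,2)$, with $\chi(t,u)=\chi_0(t)u$ for $|u|\le1$, where $|\chi_0|\le1$ and $\chi_0\not\equiv0$. For small powers $h$ of $1/2$ and sets $\mathcal I\subset\{0,\dots,1/h-1\}$, put
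$$\psi(x,u)=h^{r+1}\sum_{i\in\mathcal I}\chi(x/h-i,\,u/h).$$
These functions are bounded in $C^{r,1}$, and their second derivatives are $O(h^{r-1})$. So the assumptions hold uniformly. The optimal control is $h^r\sum_{i\in\mathcal I}\chi_0(t/h-i)$, and the Kuhn-Tucker point is within $Ch^r$ of that for $\psi=0$.

Suppose that a run with $\psi=0$ makes fewer than $1/(2h)$ evaluations. Let $\mathcal I$ index the strips $ih<x<(i+1)h$ that it does not visit. The run is the same for the corresponding $\psi$, while the two optimal controls differ by at least $c'h^r$ in $L^2$. Hence $2\varepsilon\ge c'h^r$. Choosing the smallest admissible $h$ with $c'h^r>2\varepsilon$ proves the assertion. ∎

**REMARK 6.4** Like the convergence theorem of Malanowski (1996), Theorem 6.2 is local. Besides $w_0$, the method must be given the sets $S_k,E_k$ and finitely many constants. It is not given the number or the positions of the junctions. The starting point need only be close in the weak norm, because truncation supplies the uniform bound in (10). The error of the control is measured in $L^2$, and the same complexity is not claimed in $L^\infty$. The exponent $s$ produced by the proof is large and has not been optimized.
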